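# Bounded Online Regret from Any Offline Approximation Algorithm for 0/1 Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In online combinatorial minimization, a learner repeatedly selects a feasible subset of $n$ elements and pays element costs chosen by an adversary. If the offline problem has an $\alpha$-approximation algorithm, the learner is compared with $\alpha$ times the cost of the best fixed solution. The best known black-box reductions have $\alpha$-regret $O(\sqrt T)$ under full information and $O(T^{2/3})$ under bandit feedback.

We show that for every $\alpha>1$ the $\alpha$-regret need not grow with $T$ at all. Fix $\alpha$ and let solutions have at most $m$ elements. With polynomially many oracle calls per round, the optimal $\alpha$-regret is $\Theta(m^2\log n)$ under full information (for large $m\le\sqrt n$), and $nm$ up to logarithmic factors under semi-bandit feedback. For covering problems we obtain $\alpha$-regret $\mathrm{poly}(n)$ from the total cost alone. For these problems, this answers a question of Hazan, Hu, Li and Li, who asked for $\tilde O(\sqrt T)$. Our method extends to adversarial costs an idea of Benadè, Das and Lavastida: a test that needs only relative accuracy can be run at a fixed price, whatever the scale of the costs.

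## 1 Introduction

Many decisions that are made repeatedly under unknown costs, such as buying a network or choosing a cover, are NP-hard even when the costs are known. An efficient learner then cannot hope to match the best fixed solution in hindsight. The natural target is $\alpha$ times its cost, where $\alpha$ is the ratio of an offline approximation algorithm. The learner's excess over this target is its *$\alpha$-regret*.

Kakade, Kalai and Ligett [14] converted any $\alpha$-approximation algorithm for a linear objective into an online algorithm. Their $\alpha$-regret is $O(\sqrt T)$ under full information. Under bandit feedback it is $O(T^{2/3})$, provided that a barycentric spanner is supplied. Garber [11] and Hazan, Hu, Li and Li [12] greatly reduced the number of oracle calls, but the two rates stayed the same. The first is optimal for general real-valued action sets. For the second, Hazan et al. [12, Section 7] ask for an efficient bandit algorithm with $\tilde O(\sqrt T)$ regret and $\mathrm{poly}(\log T)$ oracle calls per round.

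Recently, Benadè, Das and Lavastida [5] obtained approximate regret $O(\log^3T)$ in a different setting, where costs are i.i.d. and the offline algorithm is a local search. Their algorithm compares a solution with a threshold $\theta$ by playing it for a number of rounds proportional to $1/\theta$, and abandons a neighbor as soon as it proves expensive. Every test therefore has about the same total price. The estimates have only relative accuracy, which a multiplicative benchmark tolerates. This reasoning suggests that neither independence nor the form of the offline algorithm is essential, and leads to our question:

> *For the 0/1 minimization problems that motivate black-box reductions, must the $\alpha$-regret grow with the horizon? If not, how large is it?*

### 1.1 Our Approach and Results

Let $m\le n$ bound the size of every inclusion-minimal feasible solution. A problem is a *covering problem* if supersets of feasible solutions are feasible.

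**Theorem 1.1 (Informal version of Theorems 3.1 and 4.1).** *Fix $\alpha>1$. Given any $\alpha$-approximation oracle for a 0/1 minimization problem, the upper bounds below hold for adversarial costs and every $T$, with $\mathrm{poly}(n)$ oracle calls per round. The lower bounds hold for all such algorithms, in the parameter ranges of Theorem 4.1.*

| Feedback | Problems | Earlier rate [11, 12, 14] | Upper bound | Lower bound |
|---|---|---|---|---|
| Full information | all | $\sqrt T$ | $O(m^2\log n)$ | $\Omega(m^2\log n)$ |
| Semi-bandit | all | $T^{2/3}$, via bandit feedback | $O(nm\log n)$ | $\Omega(nm/\log n)$ |
| Bandit | covering | $T^{2/3}$ | $O(m^3n^5)$ | $\Omega(m^2\log n)$ |

The benchmark uses exactly the ratio $\alpha$ of the oracle, and no spanner is needed. The upper bounds have three ingredients.

**Creating slack:** We set the cost of one element to zero before calling the oracle, and try every element. This improves the ratio from $\alpha$ to $\alpha-(\alpha-1)/m$. The learner may therefore waste an $\Omega(1/m)$ fraction of its spending.

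**Keeping time by cost:** An adversary can change the scale of the costs at will, so the length of a test cannot be fixed in advance as in [5]. Our algorithms instead update with probability proportional to the cost they observe. Each update introduces a fixed error, and we charge these errors to the slack.

**Testing neighbors at a fixed price:** Under bandit feedback we keep a large feasible set $A$ and test its neighbors $A\setminus\{i\}$. An element leaves $A$ once its estimated cumulative cost passes a threshold. The total price of testing in a phase is then bounded, however many rounds the phase lasts.

### 1.2 Additional Related Work

**Learning with approximation oracles:** Kalai and Vempala [15] and Fujita, Hatano and Takimoto [10] treat approximation algorithms with additional structure. For stochastic semi-bandits, Chen, Wang and Yuan [7] give logarithmic bounds that depend on the gaps of the instance. Recent progress on approximate regret in adversarial bandits [19, 23] concerns maximization. Our Algorithm 1 is the infeasible projection of [14], with Bregman divergences as in [12]. Guessing the costliest element of an optimal solution is a classical offline device [20].

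**Small-loss bounds:** Multiplicative weights with a constant learning rate has bounded $(1+\epsilon)$-regret [9, 16], but over all feasible solutions it takes exponential time. Efficient small-loss algorithms for semi-bandits and linear bandits [13, 17, 18, 22] assume exact optimization or sampling over the action set. We borrow two tools from this literature: freezing elements of small weight [2, 17] and the logarithmic barrier [9, 22].

### 1.3 Roadmap

Section 2 defines the model and creates the slack. Section 3 presents and analyzes the algorithms. Section 4 proves the lower bounds, Section 5 gives applications, and Section 6 lists what remains open.

## 2 Preliminaries

Let $n\ge2$ and let $\mathcal X$ be a nonempty family of subsets of $[n]$. We identify sets with their indicator vectors and write $c(x)=\sum_{i\in x}c_i$. The learner knows $n$, a ratio $\alpha>1$, and a bound $m\in[n]$ on the size of the inclusion-minimal members of $\mathcal X$. It accesses $\mathcal X$ only through an oracle $\mathcal O:\mathbb R_+^n\to\mathcal X$ satisfying
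$$c(\mathcal O(c))\le\alpha\min_{x\in\mathcal X}c(x).$$

An adversary fixes $\ell_1,\dots,\ell_T\in[0,1]^n$ in advance. In round $t$ the learner must play some $x_t\in\mathcal X$, and pays $\ell_t(x_t)$. It then observes:

- the vector $\ell_t$, under *full information*;
- the entries $(\ell_{t,i})_{i\in x_t}$, under *semi-bandit feedback*;
- only the number $\ell_t(x_t)$, under *bandit feedback*.

**Definition 2.1 ($\alpha$-Regret).**
$$\mathsf{Regret}_\alpha(T)=\mathbb E\sum_{t=1}^T\ell_t(x_t)-\alpha\min_{x\in\mathcal X}\sum_{t=1}^T\ell_t(x).$$

We let $x^*$ be an inclusion-minimal minimizer, so $|x^*|\le m$, and write $\mathrm{OPT}_T=\sum_t\ell_t(x^*)$. Throughout,
$$\epsilon=\frac{\alpha-1}{2\alpha m}<\frac12,\qquad \alpha'=(1-\epsilon)\alpha\ge1 .$$

**Observation 2.2.** *Let $A\subseteq[n]$ contain a feasible solution. With $n+1$ calls to $\mathcal O$ we can compute, for any $c\ge0$, a feasible set $\mathcal O'_A(c)\subseteq A$ such that $c(\mathcal O'_A(c))\le\alpha'c(x)$ for every feasible $x\subseteq A$.*

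*Proof.* First let $A=[n]$. Let $c^{-i}$ be $c$ with entry $i$ set to zero. Return the cheapest under $c$ of $\mathcal O(c),\mathcal O(c^{-1}),\dots,\mathcal O(c^{-n})$.

Let $v$ be the optimal cost. If $v=0$, then $\mathcal O(c)$ is optimal. Otherwise a minimal optimal solution contains an element $i$ with $c_i\ge v/m$, and
$$c(\mathcal O(c^{-i}))\le c_i+\alpha(v-c_i)\le\Big(\alpha-\frac{\alpha-1}{m}\Big)v\le\alpha'v .$$

For general $A$, first give each element outside $A$ the cost $\alpha c(A)+1$. The answer then costs at most $\alpha c(A)$, so it lies in $A$. ∎

For a convex function $\psi$ of one variable, we use the Bregman divergence
$$D(u,q)=\sum_i\big[\psi(u_i)-\psi(q_i)-\psi'(q_i)(u_i-q_i)\big]\ge0 .$$
Expanding the definition gives
$$D(u,w)=D(u,q)+D(q,w)+\sum_i\big(\psi'(q_i)-\psi'(w_i)\big)(u_i-q_i).\tag{1}$$
We write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. Running time counts oracle calls and operations on real numbers.

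## 3 Bounded Regret from Offline Approximation

Our algorithms maintain weights $q\in\mathbb R^n$ and a distribution $p$ on $\mathcal X$ whose mean is at most $q$ in every coordinate. When an element proves costly, its weight is lowered. Algorithm 1 then restores the invariant by a local search over distributions. It depends on a regularizer $\psi$ and a bound $\Lambda$ on $\psi''$.

> **Algorithm 1: Repair$(w,\delta,A)$**
>
> 1. Let $p$ be the point mass on $\mathcal O'_A(0)$, and let $\mu=\delta/(n\Lambda)$.
> 2. Let $y$ be the mean of $p$. Set $q=y\vee w$, $c_i=\psi'(q_i)-\psi'(w_i)$ and $x=\mathcal O'_A(c)$.
> 3. If $c\cdot y-c(x)\le\delta$, return $(p,q)$.
> 4. Otherwise multiply $p$ by $1-\mu$, add mass $\mu$ at $x$, and go to step 2.

Algorithm 2 handles the two richer kinds of feedback.

- Under full information it uses $\psi(z)=z\ln z-z$ and initial weights $w^0=\frac1n\mathbf 1$.
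- Under semi-bandit feedback it uses $\psi(z)=-\ln z$ and $w^0=\alpha\mathbf 1$.

> **Algorithm 2: Full Information and Semi-Bandit Feedback**
>
> Set $\eta=\epsilon/5$, $\theta=\eta/n$, $\delta=\eta^2\theta$, $\Lambda=4/\theta^2$, and $(p,q)\gets\mathrm{Repair}(w^0,\delta,[n])$. In round $t$:
>
> 1. Let $V=\{i:q_i\ge\theta\}$. Play $x_t\sim p$ conditioned on $x_t\subseteq V$.
> 2. Put each $i\in V$ whose cost was observed into a set $Z$, independently with probability $\ell_{t,i}$.
> 3. If $Z\ne\emptyset$, set $w_i=(1-\eta)q_i$ for $i\in Z$ and $w_i=q_i$ otherwise. Then set $(p,q)\gets\mathrm{Repair}(w,\delta,[n])$.

Algorithm 3 handles bandit feedback for covering problems. It runs in phases, each of which ends when a budget $B$ has been spent. It uses $\psi(z)=z^2/2$, $\Lambda=1$, and
$$\rho=\frac{\epsilon}{12n},\quad \lambda=\frac{\rho}{2n^2},\quad B=\frac{2000\,\alpha^2mn^4}{\rho\epsilon^2},\quad H=2\lambda B,\quad \eta=\alpha\sqrt{\frac{m}{6\rho B}},\quad \delta=\frac{\eta^2}2 .$$
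These satisfy $B\ge n$, $H\ge1$ and $\eta=\epsilon/(\sqrt{12000}\,n^2)\le1$.

> **Algorithm 3: Bandit Feedback**
>
> Start each phase with $A=[n]$, $h=0\in\mathbb R^n$ and $(p,q)\gets\mathrm{Repair}(0,\delta,A)$. In round $t$:
>
> 1. Let $U=\{i\in A:A\setminus\{i\}\in\mathcal X\}$ and $g_t=0$.
> 2. With probability $1-\rho$, play $x_t\sim p$.
> 3. Otherwise run a test. Draw $i\in[n]$ and $\sigma\in\{-1,1\}$ uniformly. Play $x_t=A\setminus\{i\}$ if $i\in U$ and $\sigma=-1$, and $x_t=A$ otherwise. If $i\in U$, then with probability $\ell_t(x_t)/n$ set $g_t=\sigma e_i$, where $e_i$ is the $i$th unit vector.
> 4. If $g_t\ne0$, add $g_t$ to $h$, and delete $i$ from $A$ if $h_i\ge H$. Then set $(p,q)\gets\mathrm{Repair}((q-\eta g_t)\wedge\alpha\mathbf 1,\delta,A)$.
> 5. If the total cost paid in this phase is at least $B$, start a new phase.

The set $A$ is always feasible, because only elements of $U$ are deleted. Computing $U$ takes at most $n$ oracle calls. Indeed, in a covering problem a set is feasible exactly when the oracle finds a solution of cost zero for the indicator vector of its complement.

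**Theorem 3.1.** *For every $\alpha>1$, every $T$ and every cost sequence, the following hold.*

*(a) Under full information, Algorithm 2 has $\mathsf{Regret}_\alpha(T)\le\frac{10}{\epsilon}\big(\alpha m\ln(\alpha n)+2\big)$.*

*(b) Under semi-bandit feedback, Algorithm 2 has $\mathsf{Regret}_\alpha(T)\le\frac{10}{\epsilon}\big(n\ln(25\alpha n/\epsilon^2)+1\big)$.*

*(c) For covering problems under bandit feedback, Algorithm 3 has $\mathsf{Regret}_\alpha(T)\le48000\,\alpha^2mn^5/\epsilon^2$.*

*The algorithms do not use $T$, and take $\mathrm{poly}(n,1/\epsilon)$ time per round.*

### 3.1 Analysis

#### 3.1.1 Analysis of the Repair Subroutine

**Lemma 3.2.** *Suppose that $0<\delta\le1\le\Lambda$, that $w\ge-\mathbf 1$, and that $0<\psi''\le\Lambda$ on $[\min_iw_i,\infty)$. Then $\mathrm{Repair}(w,\delta,A)$ stops after at most $4n^2\Lambda^2/\delta^2$ moves. The distribution $p$ is supported on feasible subsets of $A$ and has mean at most $q$. Moreover, if $u$ is in the domain of $D(\cdot,w)$ and $u\ge\alpha'x$ for some feasible $x\subseteq A$, then*
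$$D(u,q)\le D(u,w)+\delta .$$

*Proof.* Define $\Phi(y)=D(y\vee w,w)$ on $[0,1]^n$. Then $0\le\Phi\le2n\Lambda$. The gradient of $\Phi$ is the vector $c$ of step 2, which is nonnegative and $\Lambda$-Lipschitz in $y$. A move toward an oracle answer $x'$ is made only if $c\cdot(y-x')>\delta$. Since $\|x'-y\|^2\le n$, such a move lowers $\Phi$ by at least
$$\mu\delta-\frac{\Lambda\mu^2n}2=\frac{\delta^2}{2n\Lambda}.$$
This bounds the number of moves. The claims about $p$ hold by construction.

At termination $c\cdot q=c\cdot y$, because $c_i=0$ whenever $q_i\ne y_i$. By Observation 2.2 and the stopping rule,
$$c\cdot u\ge\alpha'c(x)\ge c(\mathcal O'_A(c))\ge c\cdot q-\delta .$$
Now apply (1) and $D(q,w)\ge0$. ∎

The hypotheses hold in every call. In Algorithm 2 a weight is lowered only when it is at least $\theta$, so all weights stay at least $\theta/2$. In Algorithm 3 we always have $q\in[0,\alpha]^n$, so $w\ge-\mathbf 1$. This proves the claim on running time.

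#### 3.1.2 Full Information and Semi-Bandit Feedback

Fix a round and condition on the past. Under $p$, the probability of using an element outside $V$ is at most $n\theta=\eta$. So step 1 is well defined, and
$$\Pr[i\in x_t]\le\frac{q_i}{1-\eta}\,\mathbf 1\{i\in V\}.\tag{2}$$
Let $u=\alpha'x^*$ under full information, and $u=\alpha'x^*+\eta\theta\mathbf 1$ under semi-bandit feedback.

**Lemma 3.3.** *If $q^+$ denotes the weights after the round, then*
$$\mathbb E\big[D(u,q^+)\big]-D(u,q)\le\eta\left(\frac{\alpha'\ell_t(x^*)}{(1-\eta)^2}-(1-3\eta)\,\mathbb E\,\ell_t(x_t)\right).$$

*Proof.* Consider full information, where $D(u,q)=\sum_i[u_i\ln(u_i/q_i)-u_i+q_i]$. Lowering the weight of $i\in Z$ changes $D$ by
$$-u_i\ln(1-\eta)-\eta q_i\le\eta\Big(\frac{u_i}{1-\eta}-q_i\Big).$$
Repair is called only if $Z\neq\emptyset$, and then adds at most $\delta\le\eta^2\sum_{i\in Z}q_i$. Hence
$$D(u,q^+)-D(u,q)\le\eta\sum_{i\in Z}\Big(\frac{u_i}{1-\eta}-(1-\eta)q_i\Big).$$
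Each $i\in V$ lies in $Z$ with probability $\ell_{t,i}$. By (2), $\sum_{i\in V}\ell_{t,i}q_i\ge(1-\eta)\mathbb E\,\ell_t(x_t)$. The claim follows from $(1-\eta)^2\ge1-3\eta$.

Consider semi-bandit feedback, where $D(u,q)=\sum_i[u_i/q_i-1-\ln(u_i/q_i)]$. Since $q_i\ge\theta$, lowering the weight of $i\in Z$ changes $D$ by
$$\frac{\eta u_i}{(1-\eta)q_i}+\ln(1-\eta)\le\eta\Big(\frac{\alpha'x_i^*}{(1-\eta)q_i}+2\eta-1\Big).$$
Repair, if called, adds at most $\delta\le\eta^2|Z|$. Hence
$$D(u,q^+)-D(u,q)\le\eta\sum_{i\in Z}\Big(\frac{\alpha'x^*_i}{(1-\eta)q_i}-(1-3\eta)\Big).$$
Now $\Pr[i\in Z]=\ell_{t,i}\Pr[i\in x_t]$, so $\mathbb E|Z|=\mathbb E\,\ell_t(x_t)$. Applying (2) to the first term gives the claim. ∎

*Proof of Theorem 3.1(a) and (b).* Let $D_1\le D(u,w^0)+\delta$ be the divergence before round 1. Sum Lemma 3.3 over all rounds. Using $D\ge0$ and $(1-3\eta)(1-\eta)^2\ge1-5\eta=1-\epsilon$, we get
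$$(1-\epsilon)\,\mathbb E\sum_t\ell_t(x_t)\le\alpha'\,\mathrm{OPT}_T+D_1/\eta .$$
Dividing by $1-\epsilon$ gives $\mathsf{Regret}_\alpha(T)\le10D_1/\epsilon$.

Under full information, $D_1\le\alpha m\ln(\alpha n)+2$. Under semi-bandit feedback, $\eta\theta\le u_i\le\alpha$ for all $i$, so $D_1\le n\ln(\alpha/(\eta\theta))+1$. Finally, $\eta\theta=\epsilon^2/(25n)$. ∎

#### 3.1.3 Bounding the Price of Testing

We turn to Algorithm 3. Fix a phase and condition on the history before it. Sums over $t$ now range over the rounds of this phase, cut off at round $T$. The end of the phase is a bounded stopping time, so optional stopping applies to all martingales below.

Write $A_t,U_t,q_t$ for the values in force when $x_t$ is chosen, and $y_t$ for the mean of $p$ at that moment. We also use the following notation:

- $C=\sum_t\ell_t(x_t)$ is the cost of the phase, so $C\le B+n\le2B$.
- $K$ is the number of rounds with $g_t\ne0$.
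- $F_t=A_t\setminus U_t$. Since $\mathcal X$ is closed under supersets, every feasible subset of $A_t$ contains $F_t$.
- $\bar\ell_t$ is $\ell_t$ with the entries outside $U_t$ set to zero.

For $i\in U_t$, the two sets that a test of $i$ may play differ in cost by $\ell_{t,i}$. Therefore, given the past,
$$\mathbb E[g_t]=\lambda\bar\ell_t,\qquad\Pr[g_t\ne0]\le\rho\,\ell_t(A_t)/n.\tag{3}$$

**Lemma 3.4.** *We have $\mathbb E\sum_t\ell_t(A_t)\le6nB$ and $\mathbb E K\le6\rho B$.*

*Proof.* A counter $h_i$ stops changing once it reaches $H$, so it never exceeds $H+1\le2H$. By (3), the final counters satisfy
$$\mathbb E\sum_t\ell_t(U_t)=\frac1\lambda\,\mathbb E\sum_ih_i\le\frac{2nH}{\lambda}=4nB .$$
Every played set contains $F_t$, so $\sum_t\ell_t(F_t)\le C\le2B$. Adding the two bounds proves the first claim. The second follows from (3). ∎

#### 3.1.4 Final Regret Analysis

**Lemma 3.5.** *In each phase, $\mathbb E\big[C-\alpha'\sum_t\ell_t(x^*)\big]\le\epsilon B$.*

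*Proof.* Let $u=\alpha'x^*$ and $\xi_t=g_t-\lambda\bar\ell_t$. Define the martingale sums
$$M_0=\sum_t\xi_t,\qquad M_1=\sum_t\xi_t\cdot(q_t-u),\qquad M_2=\sum_t\big(\ell_t(x_t)-\mathbb E[\ell_t(x_t)\mid\text{past}]\big),$$
and the nonnegative random variable
$$W=\rho\sum_t\ell_t(A_t)+|M_2|+\frac1\lambda\Big(\frac{\alpha^2m}{\eta}+\eta K+\|M_0\|+|M_1|\Big).$$
We first show that $C\le\alpha'\sum_t\ell_t(x^*)+W$ on every outcome.

**Case 1: some $i\in x^*$ is deleted during the phase.** Then
$$C\le2B=\frac H\lambda\le\frac{h_i}\lambda\le\sum_t\ell_{t,i}+\frac{\|M_0\|}\lambda ,$$
which suffices because $\alpha'\ge1$.

**Case 2: $x^*\subseteq A$ throughout the phase.** Lemma 3.2 then applies to $u$ in every call. Initially $\frac12\|u-q\|^2\le\frac12\alpha^2m+\delta\le\alpha^2m$. Capping a vector at $\alpha\mathbf 1$ does not increase its distance from $u$. So in a round with $g_t\ne0$,
$$\tfrac12\|u-q_{t+1}\|^2\le\tfrac12\|u-q_t+\eta g_t\|^2+\delta=\tfrac12\|u-q_t\|^2-\eta\,g_t\cdot(q_t-u)+\eta^2 .$$
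Summing and substituting $g_t=\lambda\bar\ell_t+\xi_t$ gives
$$\lambda\sum_t\bar\ell_t\cdot(q_t-u)\le\frac{\alpha^2m}\eta+\eta K+|M_1| .\tag{4}$$
Since $y_t\le q_t$ and $F_t\subseteq x^*$,
$$\ell_t\cdot y_t\le\ell_t(F_t)+\bar\ell_t\cdot q_t\le\alpha'\ell_t(x^*)+\bar\ell_t\cdot(q_t-u).$$
Also $\mathbb E[\ell_t(x_t)\mid\text{past}]\le\ell_t\cdot y_t+\rho\,\ell_t(A_t)$. Summing these two inequalities over $t$ and using (4) completes this case.

It remains to bound $\mathbb EW$. Each $g_t$ is zero or a signed unit vector, both $q_t$ and $u$ lie in $[0,\alpha]^n$, and $\ell_t(x_t)\le n$. Orthogonality of martingale increments therefore gives
$$\mathbb E\|M_0\|^2\le\mathbb EK,\qquad\mathbb EM_1^2\le\alpha^2\,\mathbb EK,\qquad\mathbb EM_2^2\le n\,\mathbb EC\le2nB .$$
By Lemma 3.4 and the choice of $\eta$, each of the four terms in the parenthesis of $W$ has expectation at most $\alpha\sqrt{6m\rho B}$. Thus
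$$\mathbb EW\le6\rho nB+\sqrt{2nB}+\frac{4\alpha\sqrt{6m\rho B}}{\lambda}\le\frac{\epsilon B}2+22\,\alpha n^2\sqrt{\frac{mB}{\rho}}=\frac{\epsilon B}{2}+\frac{22\,\epsilon B}{\sqrt{2000}}\le\epsilon B .\qquad∎$$

*Proof of Theorem 3.1(c).* Let $C_{\rm tot}$ be the cost of all $T$ rounds. Every phase but the last costs at least $B$, so at most $1+C_{\rm tot}/B$ phases begin. Whether a phase begins is determined by the history before it. Summing Lemma 3.5 over the phases gives
$$\mathbb EC_{\rm tot}\le\alpha'\,\mathrm{OPT}_T+\epsilon B+\epsilon\,\mathbb EC_{\rm tot}.$$
Hence $\mathbb EC_{\rm tot}\le\alpha\,\mathrm{OPT}_T+2\epsilon B$, and $2\epsilon B=48000\,\alpha^2mn^5/\epsilon^2$. ∎

## 4 Limits of Black-Box Reductions

Observation 2.2 provides slack of order $1/m$ only. We now show that polynomially many oracle calls cannot provide much more. It follows that Theorem 3.1(a) is tight, and that Theorem 3.1(b) is tight up to logarithmic factors.

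**Theorem 4.1.** *Fix $\alpha>1$ and an integer $a\ge1$. There are constants $C_0,\kappa>0$ with the following property. Let $T\ge n^2$, and consider any algorithm that makes at most $n^a$ oracle calls in its first $n^2$ rounds.*

*(a) Under full information, if $C_0\le m\le\sqrt n$, some instance forces $\mathsf{Regret}_\alpha(T)\ge\kappa m^2\ln n$. This also holds within the class of covering problems.*

*(b) Under semi-bandit feedback, if $C_0\ln n\le m\le n/96$, some instance forces $\mathsf{Regret}_\alpha(T)\ge\kappa nm/\ln n$.*

### 4.1 Hiding a Solution

Let $s=\lfloor m/\alpha\rfloor$. For an integer $b<s$, let $k=\lfloor\alpha(s-b)\rfloor$, so that
$$\alpha(s-b-1)\le k\le m .$$
Let $\mathcal X_0$ consist of all $k$-subsets of $[n]$. Let $\mathcal O_0(c)$ return the $k$ cheapest elements, breaking ties by index.

For an $s$-set $S$, let $\mathcal X_S=\mathcal X_0\cup\{S\}$. Its oracle $\mathcal O_S(c)$ returns $\mathcal O_0(c)$ if $c(\mathcal O_0(c))\le\alpha c(S)$, and returns $S$ otherwise. Both are valid $\alpha$-approximation oracles for their families.

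**Lemma 4.2.** *Let $G\subseteq[n]$ with $|G|\ge r\ge6m$, and let $S$ be a uniformly random $s$-subset of $G$. For each fixed $c\ge0$,*
$$\Pr[\mathcal O_S(c)\ne\mathcal O_0(c)]\le(3m/r)^b .$$

*Proof.* Sort the elements by cost, and let $\varphi(z)$ be the cost in position $\lceil z\rceil$. Let $E_j$ be the event that the first $\lfloor\alpha j\rfloor$ positions contain at least $j$ elements of $S$. Then
$$\Pr[E_j]\le\binom{\lfloor\alpha j\rfloor}{j}\Big(\frac sr\Big)^j\le\Big(\frac{e\alpha s}r\Big)^j\le\Big(\frac{3m}r\Big)^j .$$
Since $3m/r\le1/2$, the union of $E_{b+1},\dots,E_s$ has probability at most $(3m/r)^b$.

Outside this union, the $j$th cheapest element of $S$ costs at least $\varphi(\alpha j)$ for each $j>b$. As $\varphi$ is nonnegative and nondecreasing,
$$\alpha c(S)\ge\sum_{j=b+1}^s\alpha\varphi(\alpha j)\ge\int_{\alpha b}^{\alpha s}\varphi\ge\int_0^k\varphi=c(\mathcal O_0(c)).\qquad∎$$

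We use the lemma as follows. We draw a set $G$ and costs for $T_0\le n^2$ rounds, and set all later costs to zero. We then draw $S\subseteq G$ as in the lemma. Call the run of the algorithm on $(\mathcal X_0,\mathcal O_0)$ the *null run*.

Given $G$, the costs and the algorithm's random bits, the queries of the null run do not depend on $S$. Suppose that
$$(3m/r)^b\le n^{-a-3}.\tag{5}$$
By a union bound, the run on $(\mathcal X_S,\mathcal O_S)$ then agrees with the null run for $T_0$ rounds, except with probability $n^{-3}$. The null run costs at most $n^3$. So the expected cost on $(\mathcal X_S,\mathcal O_S)$ is at least that of the null run minus 1. It suffices to bound the regret on average over this random instance.

### 4.2 Proof of Theorem 4.1

*Part (a).* We use the cost sequence of Ben-David, Pál and Shalev-Shwartz [6]. Set
$$J=\Big\lfloor\frac{\log_2n}4\Big\rfloor,\quad r=\Big\lfloor\frac n{2^J}\Big\rfloor,\quad b=5(a+3),\quad L=\Big\lfloor\frac{s}{3(b+1)}\Big\rfloor^2,\quad T_0=JL .$$
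For large $C_0$ we have $3m/r\le n^{-1/5}\le1/2$, so (5) holds.

Give each label $v\in\{0,1\}^J$ to $r$ elements. Divide the $T_0$ rounds into $J$ segments of length $L$, and draw independent fair bits $\zeta_t$. In round $t$ of segment $j$, an element with label $v$ costs $\zeta_t\oplus v_j$. Unlabeled elements cost $\zeta_t$. Every cost has mean $1/2$ given the past, so the null run has expected cost $kT_0/2$.

Let $G$ be the $r$ elements carrying a label of least total cost. A sum of $L$ independent random signs has expected absolute value at least $\sqrt{L/2}$ [21]. Hence the expected total cost of $S$ is at most $s\big(T_0/2-J\sqrt{L/8}\big)$. The expected regret is therefore at least
$$\alpha J\sqrt L\left(\frac s{\sqrt8}-\frac{(b+1)\sqrt L}2\right)-1\ge\frac{\alpha Js\sqrt L}6-1=\Omega(m^2\log n).$$

For covering problems, close both families under supersets. The oracles remain valid and the null run plays at least $k$ elements per round, so the same bound holds.

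*Part (b).* Set
$$r=6m,\quad b=\lceil(a+3)\log_2n\rceil,\quad\pi=\frac{12m}n,\quad\Delta=\frac{2(b+1)}s,\quad T_0=\Big\lfloor\frac k{64\pi^2\Delta^2n}\Big\rfloor .$$
Then (5) holds and $\pi\le1/8$. For large $C_0$ we also have $\Delta\le1/4$ and $T_0=\Theta(nm/b^2)$, with $T_0\le n^2$.

Put each element in $G$ independently with probability $\pi$. Given $G$, the costs are independent Bernoulli variables, with mean $1/2-\Delta$ on $G$ and mean $1/2$ elsewhere. By a Chernoff bound, $|G|<r$ has probability at most $e^{-3m/2}$. In that event we use the instance $(\mathcal X_0,\mathcal O_0)$. This adds at most $\alpha n^3e^{-3m/2}\le1$ to the expected benchmark.

We bound the cost of the null run by a standard change of measure [3]. Let $N_i$ count the rounds $t\le T_0$ with $i\in x_t$, and let $\nu_i=\mathbb E[N_i\mid i\notin G]$. Then $\sum_i\nu_i\le kT_0/(1-\pi)\le2kT_0$.

The relative entropy of Bernoulli$(1/2)$ with respect to Bernoulli$(1/2-\Delta)$ is at most $4\Delta^2$. By the chain rule, the relative entropy of the history given $i\notin G$, with respect to the history given $i\in G$, is at most $4\Delta^2\nu_i$. Pinsker's inequality gives
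$$\mathbb E[N_i\mid i\in G]\le\nu_i+T_0\Delta\sqrt{2\nu_i}.$$
By Cauchy–Schwarz and the choice of $T_0$,
$$\mathbb E\sum_{i\in G}N_i\le2\pi kT_0+2\pi T_0\Delta\sqrt{nkT_0}\le kT_0/2 .$$
So the null run has expected cost at least $kT_0(1-\Delta)/2$. The expected regret is at least
$$\frac{kT_0(1-\Delta)}2-\alpha sT_0\Big(\frac12-\Delta\Big)-2\ge\frac{\alpha T_0}2\big(s\Delta-b-1\big)-2=\frac{\alpha T_0(b+1)}2-2 .$$
This is $\Omega(nm/\log n)$. ∎

### 4.3 Multiplicities and Maximization

The next proposition reconciles Theorem 3.1 with the optimality of $\sqrt T$ in the general model of [14].

**Proposition 4.3.** *Even with full information and unlimited oracle calls, black-box reductions must have $\alpha$-regret $\Omega(\sqrt T)$ for (i) minimization over vectors in $\{0,1,2\}^2$ with $\alpha=2$, and (ii) maximization over subsets of four elements with $\alpha=1/2$.*

*Proof.* Let $\zeta_t$ be independent fair bits.

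(i) Let $\mathcal X=\{e_1,e_2,2e_1,2e_2\}$, and let the oracle return the cheaper of $2e_1$ and $2e_2$. This oracle is also valid for $\{2e_1,2e_2\}$, so the learner can play nothing else. On costs $(\zeta_t,1-\zeta_t)$ it pays $T$ in expectation. The expected benchmark is at most $T-\sqrt{T/2}$.

(ii) Let $\mathcal X$ consist of the subsets of $\{1,2\}$ and the subsets of $\{3,4\}$. Let the oracle return a best singleton. As before, the learner can play at most one element. On rewards $(\zeta_t,\zeta_t,1-\zeta_t,1-\zeta_t)$ it earns at most $T/2$ in expectation. The expected benchmark is at least $T/2+\sqrt{T/8}$. ∎

## 5 Applications of the Reduction

Each problem below is a covering problem, so all three parts of Theorem 3.1 apply. We list the bounds for full information, semi-bandit feedback and bandit feedback, in that order. They hold for adversarial costs and every horizon, with polynomial time per round.

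**Weighted vertex cover.** On a graph with $n$ vertices, use the 2-approximation of [4] and $m=n$. The 2-regret is $O(n^2\log n)$, $O(n^2\log n)$ and $O(n^8)$.

**Steiner forest.** On a graph with $v$ vertices and $n$ edges, a solution is an edge set connecting given terminal pairs. Minimal solutions are forests, so we may take $m\le v$. With the 2-approximation of [1], the 2-regret is $O(v^2\log n)$, $O(nv\log n)$ and $O(v^3n^5)$.

**Weighted set cover.** With $n$ sets over $d\ge2$ points, we may take $m\le d$. The greedy algorithm [8] has ratio $\alpha=1+\frac12+\dots+\frac1d$. The $\alpha$-regret is $O(d^2\log d\log(nd))$, $O(nd\log(nd))$ and $O(d^3n^5\log^2d)$.

## 6 Discussion

Theorem 3.1(c) answers the question of Hazan et al. for 0/1 covering problems with $\alpha>1$. Both the regret and the number of oracle calls per round are independent of $T$. It does not address arbitrary action sets, because our tests rely on being allowed to play redundant elements.

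Several quantitative gaps remain. The semi-bandit bounds differ by a factor of $O(\log^2n)$. The bandit upper bound $O(m^3n^5)$ is far above our lower bound. The number of oracle calls per round is a polynomial of high degree, which the cutting-plane methods of [11, 12] may reduce.
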